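# The hardness threshold of the Grothendieck problem for convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $v$ be an even convex function that vanishes only at $0$, is doubling, and can be evaluated efficiently. Given a matrix $A$ with zero diagonal and a budget $B>0$, we consider the problem of approximating

$$\mathrm{Opt}_v(A,B):=\max\Big\{\sum_{i,j=1}^n a_{ij}x_ix_j:\ \sum_{i=1}^n v(x_i)\le B\Big\}.$$

We define a constant $\Gamma(v)\in[1,\infty]$ in terms of one-dimensional Gaussian integrals. When it is finite, we give a polynomial time algorithm with ratio $\Gamma(v)+\varepsilon$. If $v(t)/t^2\to\infty$, or if $v(\sqrt t)$ is convex, every constant ratio below $\Gamma(v)$ is NP-hard.

When $v(\sqrt t)$ is convex and $B=1$, our bounds depend only on the behavior of $v$ near $0$. They disprove a formula conjectured by Kindler, Naor and Schechtman, and give the exact threshold whenever $v$ is regularly varying at $0$.

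For $v(t)=|t|^p$ with $p>2$, the threshold is known to be the squared $L_p$ norm of a standard Gaussian. Assuming the exponential time hypothesis, we show that beating it by a constant takes time $2^{n/\mathrm{polylog}\,n}$.

## 1 Introduction

The $\ell_p$ Grothendieck problem asks for the maximum of a multilinear quadratic form on the unit ball of $\ell_p^n$. Let $g$ be a standard Gaussian and put $\gamma_p=(\mathbb E|g|^p)^{1/p}$. For $p>2$, Kindler, Naor and Schechtman [13] gave an algorithm with ratio $p/e+30\log p$. They also showed that the unique games conjecture rules out ratios below $\gamma_p^2$. The ratio $\gamma_p^2$ was later achieved in [15, 10], and Guruswami, Raghavendra, Saket and Wu [10] proved the matching NP-hardness.

In the spin glass interpretation of [13], $|t|^p$ is one example of a one-body potential. That paper asks what happens for a general convex potential $v$, that is, on the body $\{x:\sum_i v(x_i)\le1\}$. It conjectures that the threshold is $(\mathbb Ev(g))^2$ when $v(\sqrt t)$ is convex. This question is our subject.

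### 1.1 Our results

A *potential* is an even convex function $v:\mathbb R\to[0,\infty)$ with the following properties.

- It vanishes only at $0$.
- It is doubling: for some $q\ge2$ we have $v(\kappa t)\le\kappa^qv(t)$ for all $t$ and all $\kappa\ge1$.
- For rational $t$, the value $v(t)$ can be computed up to a factor $1+1/k$ in time polynomial in $k$ and the bit size of $t$.

The potential is fixed. The input consists of a rational symmetric matrix $A$ with zero diagonal and a rational $B>0$. The goal is to approximate the number $\mathrm{Opt}_v(A,B)$.

A *profile* is a finite list $\mathcal Y=(Y_1,\dots,Y_L)$ of random variables, not all zero, each taking finitely many rational values with rational probabilities. Let $m_l$ and $s_l$ be the mean and standard deviation of $Y_l$. Define

$$\mathcal R(\mathcal Y):=\Big\{(t,\sigma)\in[0,\infty)^2:\ \sum_l\mathbb Ev(tm_l+\sigma s_lg)\le\sum_l\mathbb Ev(Y_l)\Big\},$$

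$$h_{\mathcal Y}(\alpha,\beta):=\sup_{(t,\sigma)\in\mathcal R(\mathcal Y)}(\alpha t^2+\beta\sigma^2),\qquad \Gamma(v):=\sup\frac{\alpha+\beta}{h_{\mathcal Y}(\alpha,\beta)}.\tag{1}$$

The last supremum is over all profiles and all rational $\alpha,\beta\ge0$ with $\alpha+\beta>0$. Thus $\Gamma(v)$ measures the cost of replacing fluctuations by Gaussians when means and fluctuations may be rescaled separately. A constant profile shows that $\Gamma(v)\ge1$.

**Theorem 1.1.** *Let $v$ be a potential.*

1. *If $\Gamma(v)<\infty$, then for every $\varepsilon>0$ a deterministic polynomial time algorithm approximates $\mathrm{Opt}_v(A,B)$ within a factor $\Gamma(v)+\varepsilon$.*
2. *Suppose that $v(t)/t^2\to\infty$ as $t\to\infty$, or that $v(\sqrt t)$ is convex. Then for every constant $1\le c<\Gamma(v)$ it is NP-hard to approximate $\mathrm{Opt}_v(A,B)$ within a factor $c$.*

In the setting of the conjecture, (1) reduces to a one-parameter formula, and we can also treat the fixed budget $B=1$. For $s>0$ define $\lambda(s)$ by

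$$\mathbb E\,v\big(sg/\lambda(s)\big)=v(s).$$

**Theorem 1.2.** *Let $v$ be a potential such that $v(\sqrt t)$ is convex. Then $\Gamma(v)=\sup_{s>0}\lambda(s)^2<\infty$. Put $\Gamma_+=\limsup_{s\to0}\lambda(s)^2$ and $\Gamma_-=\liminf_{s\to0}\lambda(s)^2$. For the problem of approximating $\mathrm{Opt}_v(A,1)$ the following hold.*

1. *For every $\varepsilon>0$, the ratio $\Gamma_++\varepsilon$ is achievable in polynomial time.*
2. *Every constant ratio below $\Gamma_-$ is NP-hard.*
3. *A polynomial time algorithm with a constant ratio below $\Gamma_+$ would yield a polynomial time algorithm that decides 3SAT on all inputs of infinitely many lengths.*

Suppose in addition that $v$ is regularly varying at $0$, meaning that $v(st)/v(s)\to|t|^p$ as $s\to0$. By dominated convergence, $\lambda(s)\to\gamma_p$. The threshold for $B=1$ is then exactly $\gamma_p^2$, whatever $v$ does away from $0$. So the conjectured formula cannot be repaired by renormalizing it.

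For example, let $v(t)=(t^2+t^4)/2$. The conjecture predicts the threshold $4$. In fact there is a PTAS for $B=1$, and the threshold is $\sqrt3$ when $B$ is part of the input.

General profiles are needed when $v(\sqrt t)$ is not convex. For $v(t)=|t|+t^4$ we have $\lambda(s)\le\gamma_4$ for all $s$. Nevertheless $\Gamma(v)=\infty$, as we note after Lemma 2.2, so every constant ratio is NP-hard when $B$ is part of the input.

For $v(t)=|t|^p$ with $p>2$, these theorems recover the known threshold $\gamma_p^2$. Our last result strengthens the lower bound in this original case. It assumes the exponential time hypothesis (ETH), that 3SAT instances of size $N$ cannot be decided in time $2^{o(N)}$.

**Theorem 1.3.** *Assume ETH. For every $p>2$ and $1\le c<\gamma_p^2$ there is $C$ such that the $\ell_p$ Grothendieck problem for $n\times n$ matrices with zero diagonal cannot be approximated within a factor $c$ in time $2^{n/(\log n)^C}$ times a polynomial in the input size.*

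Exhaustive search gives the ratio $1+\varepsilon$ in time $2^{O(n\log n)}$. The reduction of [10] has polynomial size, with a degree that depends on $c$, so it gives only a lower bound of the form $2^{n^{\delta}}$ with $\delta=\delta(p,c)>0$.

### 1.2 The relation to earlier work

The closest general results are due to Bhattiprolu, Lee and Naor [5]. They gave constant factor algorithms for large classes of bodies with bounded type 2 constant, including symmetric bodies. They also proved conditional hardness when that constant grows polynomially. Their results do not identify the optimal constant. The survey [12] describes the $\ell_p$ case.

Bhattiprolu [4] recently proved strong inapproximability on the $\ell_1$ ball with diagonal entries allowed, assuming that NP has no randomized quasipolynomial time algorithms. We prove nothing here about the $\ell_p$ ball for $1\le p<2$. None of our results uses the unique games conjecture.

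### 1.3 About the techniques

For $\ell_p$, homogeneity reduces Gaussian rounding to a computation of expectations [15, 10]. For a general potential, the budget used by the rounded vector must also be concentrated. We arrange this by conditioning in a semidefinite hierarchy, a method of Barak, Raghavendra and Steurer [3] and of Raghavendra and Tan [16]. We measure progress with the convex envelope of $v(\sqrt t)$, so that the number of rounds does not depend on $n$ or $B$. Conditioning creates a deterministic part of the solution, which is why means appear in (1).

The hardness proof starts from the subspace associated with Smooth Label Cover in [10] and in the work of Briët, Regev and Saket [6]. That construction yields mixtures of Gaussians with different variances, which suffices when $v(\sqrt t)$ is convex. For other potentials, a varying variance can help a dishonest solution. We therefore take a product of the instance, fix one position, and resample all other positions independently for each possible label. This averages out the variance, while an honest solution still contributes exactly one term.

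For $\ell_p$, similar resampling makes smoothness unnecessary. We can then start from the quasi-linear PCP of Bafna, Minzer and Vyas [2].

## 2 Preliminaries and notation

Unless stated otherwise, $C$ denotes a constant depending only on $v$. Convexity and doubling give

$$\kappa v(t)\le v(\kappa t)\le\kappa^qv(t)\quad(\kappa\ge1),\qquad |tv'(t)|\le qv(t).\tag{2}$$

Write $S(x)=\sum_iv(x_i)$. By (2), every $x\in\mathbb R^n$ satisfies

$$\langle x,Ax\rangle\le\mathrm{Opt}_v(A,B)\cdot\max\{1,S(x)/B\}^2.\tag{3}$$

We use two standard Gaussian inequalities; see [11]. The Poincaré inequality says that $\mathrm{Var}f(g)\le\mathbb Ef'(g)^2$. Gebelein's inequality says that square integrable functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$.

**Lemma 2.1.** *Let $m\in\mathbb R$, $s\ge0$ and $a=\sqrt{m^2+s^2}>0$. Then*

$$2^{-q}v(a)\le\mathbb Ev(m+sg)\le\big(\mathbb Ev(m+sg)^2\big)^{1/2}\le Cv(a),\qquad \mathrm{Var}\,v(m+sg)\le C\frac{s^2}{a^2}v(a)^2,$$

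*where $C$ depends only on $q$.*

*Proof.* We have $\mathbb E|m+sg|\ge\max\{|m|,s\sqrt{2/\pi}\}\ge a/2$, so the first bound follows from Jensen's inequality. Since $|m+sg|\le a(1+|g|)$, (2) gives

$$v(m+sg)\le(1+|g|)^qv(a),\qquad |v'(m+sg)|\le q(1+|g|)^{q-1}v(a)/a.$$

The remaining bounds follow, the last one by the Poincaré inequality. □

Let $\varphi$ be the largest convex minorant of $y\mapsto v(\sqrt y)$ on $[0,\infty)$. It is nonnegative and $\varphi(0)=0$. Hence it is nondecreasing and superadditive.

**Lemma 2.2.** *If $\Gamma=\Gamma(v)<\infty$, then $v(a)\le(2\sqrt\Gamma)^q\varphi(a^2)$ for all $a\ge0$.*

*Proof.* Take a profile consisting of one symmetric variable $Y$ with $\mathbb EY^2=a^2$, and take $(\alpha,\beta)=(0,1)$. By (1), $\mathbb Ev(ag/\sqrt\Gamma)\le\mathbb Ev(Y)$. Lemma 2.1 and (2) give $v(a)\le(2\sqrt\Gamma)^q\mathbb Ev(Y)$. By continuity this holds for every finitely supported symmetric $Y$ with $\mathbb EY^2=a^2$. The infimum of $\mathbb Ev(Y)$ over such $Y$ is $\varphi(a^2)$. □

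For $v(t)=|t|+t^4$ we have $\varphi(a^2)\le2a^2$ on $[0,1]$, while $v(a)\ge a$. Hence $\Gamma(v)=\infty$.

**Lemma 2.3.** *If $w(y)=v(\sqrt y)$ is convex, then $\mathbb Ev(m+sg)\le\mathbb Ev(\sqrt{m^2+s^2}\,g)$. Moreover, $\lambda(s)\ge1$ and $\Gamma(v)=\sup_s\lambda(s)^2<\infty$.*

*Proof.* We use the classical sign change argument. Put $a^2=m^2+s^2$. The case $m=0$ is trivial, and the case $s=0$ is Jensen's inequality.

Otherwise let $f_1,f_2$ be the densities of $(m+sg)^2$ and $a^2g^2$. Their ratio is a constant multiple of

$$\cosh(m\sqrt y/s^2)\exp\big(-(s^{-2}-a^{-2})y/2\big).$$

This function is log-concave, because $\tanh(x)/x$ decreases on $(0,\infty)$, and it tends to $0$. So $\{f_1>f_2\}$ is a bounded interval. Let $\ell$ be the affine function that agrees with $w$ at its endpoints. Then $(w-\ell)(f_1-f_2)\le0$ everywhere. Also $\int\ell(f_1-f_2)=0$, since the two densities have the same mean. This proves the inequality.

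Jensen's inequality gives $\lambda(s)\ge1$, and (2) shows that $\Lambda=\sup_s\lambda(s)$ is finite. The profile consisting of one uniform variable on $\{\pm s\}$ gives $\Gamma(v)\ge\lambda(s)^2$ for rational $s$. By continuity, $\Gamma(v)\ge\Lambda^2$.

Conversely, if $Y$ has mean $m$ and standard deviation $s$, then

$$\mathbb Ev\big((m+sg)/\Lambda\big)\le\mathbb Ev(ag/\Lambda)\le v(a)\le\mathbb Ev(Y).\tag{4}$$

So $(1/\Lambda,1/\Lambda)\in\mathcal R(\mathcal Y)$ for every profile, and $\Gamma(v)\le\Lambda^2$. □

We use two PCP theorems. A Smooth Label Cover instance consists of a regular graph $(V,E)$, a label set $\Sigma$, and maps $\pi_{e,a}:\Sigma\to\Sigma'$ for each edge $e$ and each endpoint $a$ of $e$. A labeling satisfies an edge if the labels of its two endpoints have the same image.

**Theorem 2.4** ([10], in the form of [6, Theorem 2.1]). *For all $\zeta,\vartheta>0$ it is NP-hard to distinguish instances in which all edges can be satisfied (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The label sets have size depending only on $\zeta,\vartheta$, and the instances have the following properties.*

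- *Every fiber of every $\pi_{e,a}$ has size at most $d$, where $d$ depends only on $\zeta$.*
- *For each vertex $a$ and labels $u\ne u'$, a random edge $e$ at $a$ has $\pi_{e,a}(u)=\pi_{e,a}(u')$ with probability at most $\vartheta$.*
- *Every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

An ordinary Label Cover instance is a bipartite graph with maps $\pi_e:\Sigma\to\Sigma'$. An edge is satisfied if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint.

**Theorem 2.5** ([2, Theorem 1.2]). *For every $\delta>0$ there is a polynomial time reduction from 3SAT instances of size $N$ to Label Cover instances of size $N(\log N)^{O_\delta(1)}$ with label sets of size $O_\delta(1)$. For satisfiable formulas all edges can be satisfied. For unsatisfiable formulas at most a $\delta$ fraction can be satisfied.*

## 3 A $(\Gamma(v)+\varepsilon)$ approximation algorithm

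Assume that $\Gamma=\Gamma(v)<\infty$, that $A\ne0$, and that $\varepsilon<1/100$.

**Normalization.** By (2), we can find in polynomial time a power of two $\rho$ with $v(\rho/4)\le B\le v(\rho)$. Replace $v$ by $v(\rho\,\cdot)/B$. This changes neither $q$ nor $\Gamma$. After also scaling $A$, we may assume that $B=1$, $\max|a_{ij}|=1$, and $v(1/4)\le1\le v(1)$.

The body now lies in $[-1,1]^n$, and $v(1)\le4^q$. Write $\mathrm{Opt}=\mathrm{Opt}_v(A,1)$. A vector with two nonzero entries $\pm1/8$ shows that

$$1/32\le\mathrm{Opt}\le n^2.$$

Let $\mathcal G$ be the set of multiples of $1/\lceil n^2/\varepsilon\rceil$ in $[-1,1]$. Rounding an optimum toward zero gives $x^*\in\mathcal G^n$ with $S(x^*)\le1$ and $\langle x^*,Ax^*\rangle\ge\mathrm{Opt}-2\varepsilon$. Compute rational values $\tilde v$ on $\mathcal G$ with $v\le\tilde v\le(1+\varepsilon)v$.

### 3.1 The relaxation

Let $\delta\in(0,1)$ be a constant chosen later, and set

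$$r=\lfloor4/\delta\rfloor+1,\qquad\theta=\frac{\delta}{2n\lceil4^q\rceil|\mathcal G|},\qquad\kappa=\varepsilon\theta^r.$$

The variables are probability distributions on $\mathcal G^I$, for all $I\subseteq[n]$ with $|I|\le r+2$. They must agree on common marginals. Write $\widetilde{\mathbb E}$ for the resulting expectation, extended by linearity.

Given a target $T$, we impose the following constraints for every assignment $\tau$ of grid values to at most $r$ coordinates. Here $\mathbf 1_\tau$ is the indicator that $x$ agrees with $\tau$.

$$\widetilde{\mathbb E}\big[(1,x)(1,x)^{\mathsf T}\mathbf 1_\tau\big]\succeq0,$$

$$\widetilde{\mathbb E}\Big[\Big(\sum_i\tilde v(x_i)-1-\varepsilon\Big)\mathbf 1_\tau\Big]\le\kappa,\qquad\widetilde{\mathbb E}\big[(T-\langle x,Ax\rangle)\mathbf 1_\tau\big]\le\kappa.\tag{5}$$

This is a semidefinite system of polynomial size.

Suppose that $0\le T\le\mathrm{Opt}-2\varepsilon$. The point mass at $x^*$ satisfies the system even with $\kappa=0$. Mix it with the uniform distribution on $\mathcal G^n$, giving the latter a sufficiently small inverse polynomial weight. All scalar inequalities then have inverse polynomial slack. So do the matrix inequalities, after deleting the redundant rows and columns of the coordinates fixed by $\tau$. Thus the feasible set contains a ball of inverse polynomial radius in the affine space defined by the equations. The ellipsoid method [9] therefore finds a rational feasible point in polynomial time.

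The algorithm tries all multiples $T$ of $\varepsilon$ in $[0,n^2]$. It takes the largest $T$ for which it finds a feasible point, and outputs $T+3\varepsilon$. This output is at least $\mathrm{Opt}$. It remains to bound $T$ from above.

### 3.2 Conditioning

Given a feasible point and an assignment $\tau$ of positive probability, let $Y_i$ have the conditional law of $x_i$. Let $m$ be the conditional mean and $(c_{ij})\succeq0$ the conditional covariance matrix. Put

$$s_i=\sqrt{c_{ii}},\qquad\alpha=\langle m,Am\rangle,\qquad\beta=\sum_{i,j}a_{ij}c_{ij}.$$

**Lemma 3.1.** *There is an assignment $\tau$ for which*

$$\sum_i\mathbb Ev(Y_i)\le1+2\varepsilon,\qquad\alpha+\beta\ge T-\varepsilon,\tag{6}$$

*and*

$$\sum_i\varphi(c_{ij}^2/c_{jj})\le\delta\quad\text{for every }j\text{ with }c_{jj}>0.\tag{7}$$

*Proof.* By (5), the inequalities (6) hold whenever $\tau$ fixes at most $r$ coordinates and has probability at least $\theta^r$. For such $\tau$,

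$$\Phi(\tau):=\sum_i\varphi(m_i^2)\le\sum_iv(m_i)\le2.$$

Start with the empty assignment. If (7) fails for some $j$, condition further on the value $z$ of $x_j$, and let $m^z$ be the new mean. We have $\mathbb E_zm_i^z=m_i$ and $\mathrm{Cov}_z(m_i^z,z)=c_{ij}$. By Cauchy–Schwarz,

$$\mathbb E_z(m_i^z)^2\ge m_i^2+c_{ij}^2/c_{jj}.$$

Since $\varphi$ is convex, nondecreasing and superadditive, the expected new value of $\Phi$ is at least $\Phi(\tau)+\delta$.

We always have $0\le\Phi\le n4^q$. So the values $z$ of conditional probability below $\theta$ contribute at most $\delta/2$ to this expectation. Hence some $z$ of conditional probability at least $\theta$ increases $\Phi$ by at least $\delta/2$. Fix this $z$ and repeat. After $r$ steps we would have $\Phi>2$, so the process stops earlier. □

### 3.3 Rounding

Fix $\tau$ as in Lemma 3.1, and put

$$\Psi(t,\sigma)=\sum_i\mathbb Ev(tm_i+\sigma s_ig).$$

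This function is convex, and even in each variable. It is therefore nondecreasing in each variable on $[0,\infty)^2$.

**Lemma 3.2.** *Let $t,\sigma\ge0$.*

1. *If $\Psi(0,\sigma)\le1$, then $\sigma^2\beta\le C\,\mathrm{Opt}$.*
2. *Given $M\ge1$, let $\delta$ be small enough in terms of $M$, $\varepsilon$ and $v$. If $\Psi(t,\sigma)\le1$ and $\sigma\le M$, then $t^2\alpha+\sigma^2\beta\le(1+\varepsilon)^2\mathrm{Opt}$.*

*Proof.* Let $G$ be a centered Gaussian vector with covariance $(c_{ij})$, and let $x=tm+\sigma G$. By (3),

$$t^2\alpha+\sigma^2\beta\le\mathrm{Opt}\cdot\mathbb E\max\{1,S(x)\}^2.\tag{8}$$

Put $a_i=(t^2m_i^2+\sigma^2s_i^2)^{1/2}$. If $\Psi(t,\sigma)\le1$, Lemma 2.1 gives $\sum_iv(a_i)\le C$, and then $(\mathbb ES(x)^2)^{1/2}\le C$. Taking $t=0$ proves the first assertion.

For the second, we bound the variance of $S(x)$. Constant coordinates of $x$ may be omitted. By Gebelein's inequality and Lemma 2.1,

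$$\mathrm{Var}\,S(x)\le C\sum_jv(a_j)\sum_i\frac{\sigma d_{ij}}{a_i}v(a_i),\qquad d_{ij}:=\frac{|c_{ij}|}{\sqrt{c_{jj}}}\le s_i.$$

Fix $j$ and $\eta\in(0,1)$. The terms of the inner sum with $\sigma d_{ij}\le\eta a_i$ total at most $C\eta$. Every other term is at most

$$v(a_i)\le(M/\eta)^qv(d_{ij}).$$

By (7) and Lemma 2.2, $\sum_iv(d_{ij})\le C\delta$. Therefore

$$\mathrm{Var}\,S(x)\le C\big(\eta+(M/\eta)^q\delta\big).$$

Choose first $\eta$ and then $\delta$ so that this is at most $\varepsilon^2$. Since $\mathbb ES(x)\le1$, we have $\max\{1,S(x)\}\le1+|S(x)-\mathbb ES(x)|$. Now (8) gives the result. □

*Proof of Theorem 1.1(1).* Take $M=1/\varepsilon$. There are two cases.

Suppose first that $\Psi(0,M)\le1$. Then $\beta\le C\varepsilon^2\mathrm{Opt}$. Also $S(m)\le1+2\varepsilon$, so $\alpha\le(1+2\varepsilon)^2\mathrm{Opt}$ by (3).

Suppose next that $\Psi(0,M)>1$. Then $\mathcal Y=(Y_1,\dots,Y_n)$ is a profile, and every nonnegative pair with $\Psi(t,\sigma)\le1$ has $\sigma\le M$. By (6) and convexity, every pair in $\mathcal R(\mathcal Y)$ satisfies $\Psi\le1$ after division by $1+2\varepsilon$. This remains true if either entry is replaced by $0$. Writing $\alpha_+,\beta_+$ for positive parts, Lemma 3.2 gives

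$$h_{\mathcal Y}(\alpha_+,\beta_+)\le(1+2\varepsilon)^2(1+\varepsilon)^2\mathrm{Opt}.$$

By (1), $\alpha+\beta$ is at most $\Gamma$ times this bound.

In both cases $\alpha+\beta\le(\Gamma+C\varepsilon)\mathrm{Opt}$. We also have $T\le\alpha+\beta+\varepsilon$ and $\mathrm{Opt}\ge1/32$. So the output lies between $\mathrm{Opt}$ and $(\Gamma+C\varepsilon)\mathrm{Opt}$. □

*Proof of Theorem 1.2(1).* We use the same algorithm. Now $\rho$ is a constant, and the normalization does not change $\Gamma_+$. Fix $\Lambda>\sqrt{\Gamma_+}$, and choose $s_0>0$ such that $\lambda(s)\le\Lambda$ for $s\le s_0$. Put $a_i^2=\mathbb EY_i^2$.

If $a_i\le s_0$, the argument for (4) gives $\mathbb Ev((m_i+s_ig)/\Lambda)\le v(a_i)$.

If $a_i>s_0$, we use (7). Here $\varphi(y)=v(\sqrt y)$, so the diagonal term in (7) gives $v(s_i)\le\delta$. Thus $s_i\le\eta a_i$, where $\eta\to0$ as $\delta\to0$. For small $\delta$,

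$$\mathbb Ev\big((m_i+s_ig)/\Lambda\big)\le v(a_i)\,\mathbb E(1+\eta|g|)^q\le(1+\varepsilon)v(a_i).$$

Since $v(a_i)\le\mathbb Ev(Y_i)$, we get $\Psi(1/\Lambda,1/\Lambda)\le(1+\varepsilon)(1+2\varepsilon)$. Rescale the pair by this factor and apply Lemma 3.2 with $M=1$. This gives $\alpha+\beta\le\Lambda^2(1+O(\varepsilon))\mathrm{Opt}$, and we conclude as before. □

## 4 NP-hardness

From now on, functions on finite sets carry the $L_2$ norm of the uniform probability measure. Each reduction has a constant accuracy parameter $k$, and $o(1)$ refers to $k\to\infty$.

### 4.1 From subspaces to matrices with zero diagonal

Let $W\subseteq L_2(\Omega)$ be a rational subspace with orthogonal projection $P$. Let $Q$ be a rational quadratic form on $W$ with $0\le Q(z)\le K_0\|z\|^2$, where $K_0$ does not depend on $k$.

As in [13], we remove the diagonal by duplicating coordinates. Take an integer $D\ge k^2$. For $y\in L_2(\Omega\times[D])$, let $x\in L_2(\Omega)$ be its average over the second coordinate. Expand

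$$Q(Px)-k\|x-Px\|^2\tag{9}$$

as a quadratic form in $y$, and delete the square terms. Let $A$ be the resulting matrix. It can be computed in polynomial time.

**Lemma 4.1.** *Suppose that $\|y\|$ is bounded independently of $k$.*

1. *If $y$ consists of $D$ copies of $z\in W$, then $\langle y,Ay\rangle=Q(z)+o(1)$.*
2. *If $\langle y,Ay\rangle\ge0$, then $z=Px$ satisfies $\|x-z\|=o(1)$ and $\langle y,Ay\rangle\le Q(z)+o(1)$.*

*Proof.* The operator on $L_2(\Omega)$ that defines (9) has norm at most $K_0+k$, so its diagonal entries obey the same bound. The deleted terms therefore total at most $(K_0+k)\|y\|^2/D=o(1)$ in absolute value. Both assertions follow, since in the second one $k\|x-z\|^2\le K_0\|x\|^2+o(1)$. □

By convexity, we also have $\mathbb Ev(x)\le\mathbb Ev(y)$.

### 4.2 Tables without heavy labels

Take an instance from Theorem 2.4 and an integer $r\ge1$. Let $\mathcal H_r$ be the space of tables $\mu:V^r\times\Sigma^r\to\mathbb R$ with the following property. For each position $i\in[r]$, fix the vertices and labels in all other positions. The resulting function on $V\times\Sigma$ must satisfy

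$$\sum_{u\in\pi_{e,a}^{-1}(j)}\mu(a,u)=\sum_{u\in\pi_{e,a'}^{-1}(j)}\mu(a',u)\tag{10}$$

for every edge $e=\{a,a'\}$ and every $j\in\Sigma'$. Define

$$F(\mathbf a)=\sum_{\mathbf u}\mu(\mathbf a,\mathbf u)^2,\qquad f_i(\mathbf a,u)=\sum_{\mathbf u:\,u_i=u}\mu(\mathbf a,\mathbf u)^2,\qquad\|\mu\|^2=\mathbb E_{\mathbf a}F(\mathbf a).$$

A labeling $\ell$ that satisfies all edges gives the *honest table*

$$\mu(\mathbf a,\mathbf u)=\mathbf 1\{u_i=\ell(a_i)\text{ for all }i\}.$$

It belongs to $\mathcal H_r$ and has norm $1$.

The next lemma is the decoding argument of [10, 6], applied to vector-valued tables.

**Lemma 4.2.** *Given $\eta\in(0,1)$, one can choose $\zeta,\vartheta$ so that in the NO case, for all $r$, $i\in[r]$ and $\mu\in\mathcal H_r$,*

$$\Pr_{\mathbf a}\big[F(\mathbf a)\le\eta^{-2}\ \text{ and }\ \max_uf_i(\mathbf a,u)\ge\eta^2\big]<\eta.$$

*Proof.* Fix the vertices in all positions other than $i$. Collect the entries with $a_i=a$ and $u_i=u$ into a vector $\mu_a(u)\in\mathbb R^{\Sigma^{r-1}}$, with Euclidean norm $|\cdot|$. These vectors satisfy (10).

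Suppose that the event in question holds on a set $U$ of at least $\eta|V|$ vertices. For $a\in U$ let

$$L_a=\{u:|\mu_a(u)|\ge\eta/4\},\qquad L'_a=\{u:|\mu_a(u)|\ge\eta/(4d)\}.$$

Then $|L_a|\le16\eta^{-4}$ and $|L_a'|\le16d^2\eta^{-4}$. Choose $\vartheta$ with $\vartheta(16d^2\eta^{-4})^2\le\eta^2/4$. By Theorem 2.4, at least an $\eta^2/4$ fraction of all edges lie inside $U$ and have both maps injective on the respective sets $L'_a$.

Let $e=\{a,a'\}$ be such an edge, and choose $u$ with $|\mu_a(u)|\ge\eta$. For $j=\pi_{e,a}(u)$, the left side of (10) has norm at least $3\eta/4$. On the right side at most one term comes from $L'_{a'}$, and the other terms total at most $\eta/4$. Hence $j\in\pi_{e,a'}(L_{a'})$.

Labeling each $a\in U$ uniformly from $L_a$ therefore satisfies at least an $\eta^{10}/1024$ fraction of the edges in expectation. Taking $\zeta=\eta^{10}/1024$ gives a contradiction. □

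We always apply this lemma with $\eta=1/k$. Choose $\mathbf a\in V^r$ uniformly, choose independent uniform signs $\epsilon_{\mathbf u}$, and define

$$Z_0(\mu)=\sum_{\mathbf u}\mu(\mathbf a,\mathbf u)\epsilon_{\mathbf u}.$$

Then $\mathbb E[Z_0^2\mid\mathbf a]=F(\mathbf a)$. For an honest table, $Z_0=\pm1$.

### 4.3 Superquadratic potentials

Assume that $v(t)/t^2\to\infty$. Fix a profile $\mathcal Y=(Y_1,\dots,Y_L)$ and numbers $\alpha,\beta$ as in (1), with $h=h_{\mathcal Y}(\alpha,\beta)<\infty$. Take $r=k$, and make the following random choices.

1. Choose $i\in[k]$ and $a\in V$ uniformly.
2. Independently for every $u\in\Sigma$, choose $\mathbf a^u\in V^k$ uniformly subject to $a^u_i=a$.
3. For each $l\in[L]$ and $\mathbf u\in\Sigma^k$, choose an independent copy $\xi_{l,\mathbf u}$ of $Y_l-m_l$.

Define

$$Z_l(\mu)=\sum_{\mathbf u\in\Sigma^k}\mu(\mathbf a^{u_i},\mathbf u)\,\xi_{l,\mathbf u}.$$

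This variable has mean zero and variance $s_l^2\|\mu\|^2$. For an honest table exactly one coefficient is nonzero, namely the one with $\mathbf u=\ell(\mathbf a^{\ell(a)})$. So in that case $m_l+Z_l$ has the law of $Y_l$.

**Lemma 4.3.** *Consider a sequence of NO instances with $k\to\infty$ and tables $\mu\in\mathcal H_k$. Suppose that the functions $F$ are uniformly integrable and that $\|\mu\|\to\sigma$. Then $Z_l(\mu)$ converges in law to $\sigma s_lg$.*

*Proof.* Put $X_u=f_i(\mathbf a^u,u)$. The squared coefficients in $Z_l$ sum to $\sum_uX_u$, and each is at most $\max_uX_u$. By Lindeberg's theorem, applied conditionally on the choices in steps 1 and 2, it suffices to show that

$$\sum_uX_u\to\sigma^2\quad\text{and}\quad\max_uX_u\to0\quad\text{in probability.}$$

Fix $K$, and let $k$ be so large that $K\le\eta^{-2}$. Call $(\mathbf a,i)$ *good* if $F(\mathbf a)\le K$ and $\max_uf_i(\mathbf a,u)<\eta^2$. Let $X_u'=X_u$ if $(\mathbf a^u,i)$ is good, and $X'_u=0$ otherwise. Each $\mathbf a^u$ is uniform and independent of $i$, so Lemma 4.2 gives

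$$\mathbb E\sum_u(X_u-X_u')\le\Delta:=\mathbb E[F\mathbf 1_{F>K}]+K\eta.$$

In particular, $\mathbb E\max_uX_u\le\eta^2+\Delta$.

Given $(i,a)$, the variables $X_u'$ are independent and bounded by $\eta^2$, and their sum has mean at most $K$. So the sum has conditional variance at most $\eta^2K$. Its conditional mean is within $K\eta$, in $L_1$, of $\mathbb E[F_K\mid a_i=a]$, where $F_K=F\mathbf 1_{F\le K}$.

The $k$ functions $\mathbb E[F_K\mid a_i]-\mathbb EF_K$ are the projections of $F_K$ onto mutually orthogonal subspaces. Their squared norms therefore average at most $K^2/k$. Finally, $|\mathbb EF_K-\|\mu\|^2|\le\Delta$. Altogether,

$$\mathbb E\Big|\sum_uX_u-\|\mu\|^2\Big|\le3\Delta+\eta\sqrt K+K/\sqrt k.$$

Let $k\to\infty$ and then $K\to\infty$. □

**The reduction.** Realize all the random choices, including those for $Z_0$, on a uniform probability space $\Omega_0$. It has polynomial size for fixed $k$.

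Put $b=\sum_l\mathbb Ev(Y_l)$. Given $\varepsilon>0$, choose an integer $N$ and a rational $b'$ with

$$b+v(1)/N\le b'\le(1+\varepsilon)b.$$

Let $\Omega$ consist of $1+NL$ copies of $\Omega_0$, which we call blocks. For $t\in\mathbb R$ and $\mu\in\mathcal H_k$, let $z(t,\mu)$ equal $Z_0(\mu)$ on one block, and $tm_l+Z_l(\mu)$ on $N$ blocks for each $l$. Let $W$ be the space of these functions, and set

$$Q(z(t,\mu))=\alpha t^2+\beta\|\mu\|^2.$$

If all $m_l$ vanish, then $h<\infty$ forces $\alpha=0$, and we omit the parameter $t$. We have

$$(1+NL)\|z(t,\mu)\|^2=\|\mu\|^2+N\sum_l\big(t^2m_l^2+s_l^2\|\mu\|^2\big).$$

So $Q$ is well defined, and $Q(z)\le K_0\|z\|^2$ with $K_0$ independent of $k$. Form $A$ as in Section 4.1 with $D=k^2$, and set $B=D|\Omega_0|Nb'$.

**Completeness.** For an honest table, $D$ copies of $z(1,\mu)$ use the budget $D|\Omega_0|(v(1)+Nb)\le B$. By Lemma 4.1, $\mathrm{Opt}_v(A,B)\ge\alpha+\beta-o(1)$.

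**Soundness.** We claim that for all large $k$, every NO instance satisfies

$$\mathrm{Opt}_v(A,B)\le(1+\varepsilon)^2h+\varepsilon.$$

Otherwise, take counterexamples with $k\to\infty$ and optimal vectors $y$. Since $t^2\le C(1+v(t))$, the norms $\|y\|$ are bounded. Let $x$ and $z=z(t,\mu)$ be as in Lemma 4.1. Passing to a subsequence, assume that $t\to t_*$ and $\|\mu\|\to\sigma$.

The expectations of $v(x)$ on the blocks sum to at most $Nb'$. As $v$ is superquadratic, the functions $x^2$ on the first block are uniformly integrable. Since $\|x-z\|\to0$, so are the functions $Z_0^2$. Hence so are their conditional expectations $F$.

By Lemma 4.3, on each block of type $l$ the law of $x$ converges to that of $t_*m_l+\sigma s_lg$. Fatou's lemma for convergence in law gives

$$\sum_l\mathbb Ev(t_*m_l+\sigma s_lg)\le b'\le(1+\varepsilon)b.$$

By convexity, $(|t_*|,\sigma)/(1+\varepsilon)\in\mathcal R(\mathcal Y)$. Therefore

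$$\limsup\,\langle y,Ay\rangle\le\alpha t_*^2+\beta\sigma^2\le(1+\varepsilon)^2h,$$

a contradiction.

Given $c<\Gamma(v)$, choose $\mathcal Y,\alpha,\beta$ with $(\alpha+\beta)/h>c$, then a small $\varepsilon$, and then a large constant $k$. This proves Theorem 1.1(2) for superquadratic potentials. □

### 4.4 Potentials for which $v(\sqrt t)$ is convex

Here we use the reduction of [10], with an analysis that is uniform in the scale. Take $r=1$, $\Omega=V\times\{\pm1\}^\Sigma$, $W=\{Z_0(\mu):\mu\in\mathcal H_1\}$ and $Q(z)=\|z\|^2$. Form $A$ as in Section 4.1.

**Lemma 4.4.** *For every $\varepsilon>0$, the following holds for all large $k$. Suppose that $s>0$, $D\ge k^2$ and*

$$|\Omega|Dv(s)\le B\le(1+1/k)|\Omega|Dv(s).\tag{11}$$

*Then $\mathrm{Opt}_v(A,B)\ge s^2(1-\varepsilon)$ in the YES case, and $\mathrm{Opt}_v(A,B)\le s^2(\lambda(s)^{-2}+\varepsilon)$ in the NO case.*

*Proof.* For the YES case, use $D$ copies of $sZ_0(\mu)$ with $\mu$ honest.

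Suppose that the NO bound fails along a sequence $k\to\infty$, with scales $s_k$ and optimal vectors $s_ky$. The functions $w_k(\xi)=v(s_k\sqrt\xi)/v(s_k)$ are convex. They satisfy $w_k(0)=0$, and $\xi\le w_k(\xi)\le\xi^{q/2}$ for $\xi\ge1$. Since $\mathbb Ew_k(y^2)\le1+1/k$, the norms $\|y\|$ are bounded. Take $x$ and $z=Z_0(\mu)$ from Lemma 4.1, and assume that $\|\mu\|\to\sigma$.

By Lemma 4.2 and Markov's inequality, all but an $o(1)$ fraction of the vertices $a$ satisfy $\max_u|\mu(a,u)|<\eta$. Given such a vertex, the Berry–Esseen theorem shows that $Z_0$ is within $O(\eta)$ of $\sqrt{F(a)}\,g$ in Wasserstein distance. For each $\omega\ge0$, the function $F\mapsto\mathbb E\min\{Fg^2,\omega\}$ is concave. Hence

$$\mathbb E\min\{x^2,\omega\}\le\mathbb E\min\{\sigma^2g^2,\omega\}+o(1).$$

Also $\mathbb Ex^2\to\sigma^2$, so

$$\mathbb E(x^2-\omega)_+\ge\mathbb E(\sigma^2g^2-\omega)_+-o(1).\tag{12}$$

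Both expectations are $1$-Lipschitz in $\omega$, so (12) holds uniformly on bounded intervals.

By convexity, $w_k(\xi)=\int(\xi-\omega)_+\,d\nu_k(\omega)$ for a positive measure $\nu_k$ on $[0,\infty)$. For $K\ge1$ we have $\nu_k([0,K])\le w_k(K+1)\le(K+1)^{q/2}$. Integrating (12) over $[0,K]$ gives

$$1+1/k\ge\mathbb Ew_k(x^2)\ge\mathbb Ew_k(\sigma^2g^2)-\mathbb E\big[|\sigma g|^q\mathbf 1_{\sigma^2g^2>K}\big]-o(1).$$

Since $K$ is arbitrary, $\mathbb Ew_k(\sigma^2g^2)\le1+o(1)$. But $\mathbb Ew_k(g^2/\lambda(s_k)^2)=1$, so convexity gives $\sigma^2\le\lambda(s_k)^{-2}+o(1)$. This is a contradiction, because $\langle y,Ay\rangle\le\sigma^2+o(1)$. □

When $B$ is part of the input, choose a rational $s$ with $\lambda(s)^2>c$, take $D=k^2$, and choose $B$ as in (11). Together with Lemma 2.3, this completes the proof of Theorem 1.1.

*Proof of Theorem 1.2(2) and (3).* Let $B=1$ and $s=1/j$, where the integer $j$ is at least $|\Omega|$ and exceeds a large constant. We have

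$$v(1)j^{-q}\le v(s)\le v(1)j^{-2}.$$

So in time polynomial in $j$ we can compute an integer $D\ge k^2$ that satisfies (11) and is polynomially bounded in $j$.

If $c<\Gamma_-$, fix $c'\in(c,\Gamma_-)$. Every large $j$ satisfies $\lambda(1/j)^2>c'$, so Lemma 4.4 proves (2).

If $c<\Gamma_+$, fix $c'\in(c,\Gamma_+)$. The definition of $\lambda$ gives $\lambda(\kappa s)\le\kappa\lambda(s)$ for $\kappa\ge1$. Hence $\lambda(1/j)^2>c'$ for infinitely many integers $j$. Choose $\varepsilon$ with $1-\varepsilon>c(1/c'+\varepsilon)$, and choose an integer $b$ such that $|\Omega|\le N^b$ for formulas of large length $N$.

On such a formula, run the assumed approximation algorithm for every $j\in[N^b,(N+1)^b]$. Accept if all the answers are consistent with the YES bound. Satisfiable formulas are always accepted. Unsatisfiable formulas are rejected whenever the interval contains a $j$ with $\lambda(1/j)^2>c'$, which happens for infinitely many $N$. □

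## 5 Nearly exponential hardness for the $\ell_p$ ball

Fix $p>2$, and put $\psi_T(x)=\min\{|x|^p,Tx^2\}$. The moment comparison in the next proof uses classical arguments from [8] and from Haagerup's work on Khintchine's inequality [17].

**Lemma 5.1.** *For all $K,\varepsilon>0$ there is $T$ with the following property. Let $Z$ be a finite sum of independent symmetric variables, each of variance at most $1/T$, with total variance $S\le K$. Then $\mathbb E\psi_T(Z)\ge\gamma_p^pS^{p/2}-\varepsilon$.*

*Proof.* Otherwise there are counterexamples $Z_T$ with $T\to\infty$. Passing to a subsequence, assume that their variances converge to $S$ and that they converge in law to some $Z$. By Khinchin's theorem on infinitesimal arrays [7], $Z$ is symmetric and infinitely divisible.

The numbers $\mathbb E\psi_T(Z_T)$ are bounded, so

$$\mathbb E[Z_T^2\mathbf 1_{|Z_T|>y}]\le\frac{O(1)}{\min\{y^{p-2},T\}}.$$

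Hence $Z$ has variance $S$. By Fatou's lemma and monotone convergence,

$$\mathbb E|Z|^p\le\gamma_p^pS^{p/2}-\varepsilon.$$

We show that this is impossible. For every $j$, the variable $Z$ is a sum of $j$ independent, identically distributed symmetric variables of variance $S/j$.

Suppose that $p\ge3$. The function $y\mapsto|x+\sqrt y|^p+|x-\sqrt y|^p$ is convex. Indeed, its derivative is the average of the convex function $p(p-1)|\cdot|^{p-2}$ over $[x-\sqrt y,x+\sqrt y]$, and this average increases with $y$. By Jensen's inequality, replacing the summands one at a time by $\pm\sqrt{S/j}$ does not increase the $p$th moment. The central limit theorem gives $\mathbb E|Z|^p\ge\gamma_p^pS^{p/2}$.

Suppose that $2<p<3$. For large $j$ we have $\mathbb E\cos(tZ)\ge(1-t^2S/(2j))^j$, so $\mathbb E\cos(tZ)\ge e^{-t^2S/2}$. The same conclusion now follows from the identity

$$|x|^p=c_p\int_0^\infty\big(\cos tx-1+t^2x^2/2\big)t^{-p-1}\,dt,\qquad c_p>0.\qquad\square$$

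*Proof of Theorem 1.3.* Take an instance from Theorem 2.5 with $\delta=1/k$. Write $a(e)$ for the left endpoint of an edge $e$.

We first reduce the right degree with expanders, as in [14]. On the set of edges at each right vertex, place a regular multigraph of degree $O_k(1)$ whose normalized nontrivial eigenvalues have absolute value at most $\delta$. Such graphs can be constructed in polynomial time for every size [1]. Let $\mathcal N(e)$ be the list of neighbors of $e$.

**The reduction.** Choose a uniform edge $e_0$. Independently for each $u\in\Sigma'$, choose $e_u$ uniformly from $\mathcal N(e_0)$. For an arbitrary real table $\mu$ on pairs consisting of a left vertex and a label, define

$$Z_0=\sum_{u'\in\Sigma}\mu(a(e_0),u')\epsilon_{u'},\qquad Z=\sum_{u\in\Sigma'}\ \sum_{u'\in\pi_{e_u}^{-1}(u)}\mu(a(e_u),u')\epsilon_{u,u'},$$

where all signs are independent and uniform. Put $F(a)=\sum_{u'}\mu(a,u')^2$. Both variables have second moment $\|\mu\|^2:=\mathbb E_eF(a(e))$.

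Let $W$ consist of the functions equal to $Z_0$ on one copy of the sample space and to $Z$ on $J$ further copies, where $J$ is a large constant. Apply Section 4.1 with $Q(z)=\|z\|^2$ and $D=k^2$. The dimension $n$ of the resulting matrix is $O_{k,J}(1)$ times the number of edges. We maximize over the ball $\mathbb E|y|^p\le1$, which is a rescaled $\ell_p^n$ ball.

**Completeness.** For the indicator table of a satisfying labeling, $Z_0$ and $Z$ take the values $\pm1$. So the optimum is at least $1-o(1)$.

**Soundness.** Consider NO instances with $k\to\infty$ and optimal vectors $y$. Take $x$ and $\mu$ from Lemma 4.1, and assume that $\|\mu\|\to\sigma$. Since $p>2$, the argument of Section 4.3 shows that the variables $F(a(e_0))$ are uniformly integrable.

Given $e_0$, the inner sums in $Z$ are independent and symmetric. Let $m(e_0,u)$ be their variances. The total $S(e_0)=\sum_um(e_0,u)$ is the average of $F(a(e))$ over $\mathcal N(e_0)$, so it is also uniformly integrable. We claim that $\max_um(e_0,u)\to0$ in probability.

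For a labeling $\ell$ of the left vertices, let $\chi_u^\ell(e_0)$ be the fraction of $e\in\mathcal N(e_0)$ with $\pi_e(\ell(a(e)))=u$. At a given right vertex, let $\rho_u$ be the corresponding fraction of all its edges. By the eigenvalue bound, the average of $\sum_u(\chi_u^\ell)^2$ at this vertex is at most

$$\sum_u\rho_u^2+\delta^2\le\max_u\rho_u+\delta^2.$$

Averaging over right vertices according to their degrees, and using soundness, gives $\mathbb E\sum_u(\chi_u^\ell)^2\le2\delta$.

Fix $K$, and write $m=m'+m''$, where $m'$ is the contribution of the vertices with $F(a)\le K$. Choose $\ell$ at random so that $\Pr[\ell(a)=u']\ge\mu(a,u')^2/K$ at each such vertex. Then $m'(e_0,u)\le K\,\mathbb E_\ell\chi_u^\ell(e_0)$. By Jensen's inequality,

$$\mathbb E\sum_u(m')^2\le2K^2\delta,\qquad\text{while}\qquad\mathbb E\sum_um''=\mathbb E[F\mathbf 1_{F>K}].$$

Letting $k\to\infty$ and then $K\to\infty$ proves the claim.

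Given $\varepsilon>0$, choose $K$ with $\mathbb E[S\mathbf 1_{S>K}]\le\varepsilon$ along the sequence, and take $T$ from Lemma 5.1. Apply that lemma conditionally on each $e_0$ with $S(e_0)\le K$ and $\max_um(e_0,u)\le1/T$. Jensen's inequality then gives

$$\mathbb E\psi_T(Z)\ge\gamma_p^p(\sigma^2-\varepsilon)_+^{p/2}-\varepsilon-o(1).$$

On each of the $J$ blocks, $x-Z\to0$ in $L_2$. Since $|\psi_T'(t)|\le pT|t|$, the same lower bound holds for $\mathbb E\psi_T(x)$ on these blocks, and hence for $\mathbb E|x|^p$. Letting $\varepsilon\to0$, we get $J\gamma_p^p\sigma^p\le J+1$. So the optimum in the NO case is at most

$$(1+1/J)^{2/p}\gamma_p^{-2}+o(1).$$

For suitable constants $J$ and $k$, the gap exceeds $c$. A formula of size $N$ produces a matrix of dimension $n\le N(\log N)^{C'}$ for some constant $C'$. An algorithm as in the theorem with $C=C'+1$ would therefore decide 3SAT in time $2^{O(N/\log N)}$, contradicting ETH. □

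## 6 Discussion and open problems

- Is $\Gamma(v)$ the threshold for every potential? Our algorithm needs neither of the extra hypotheses in Theorem 1.1(2). The hardness proof uses them to control solutions whose Euclidean mass lies on very few coordinates. The same obstacle arises for the $\ell_p$ ball with $1<p<2$; see [4].
- What is the threshold for $B=1$ when $v(\sqrt t)$ is not convex? The reduction in Section 4.3 uses a budget proportional to the dimension.
- Does Theorem 1.3 extend to general potentials? Its proof uses the comparison in Lemma 5.1, which is specific to powers.

## References

[1] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*, Chapter 21. Cambridge University Press, 2009.

[2] M. Bafna, D. Minzer and N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.

[3] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

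[4] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531.

[5] V. Bhattiprolu, E. Lee and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. STOC 2021.

[6] J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, Chapter XVII. Wiley, 1971.

[8] T. Figiel, P. Hitczenko, W. B. Johnson, G. Schechtman and J. Zinn. Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities. *Trans. Amer. Math. Soc.* 349, 1997.

[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, second edition, 1993.

[10] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ECCC TR10-177; SODA 2012.

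[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] S. Khot and A. Naor. Grothendieck-type inequalities in combinatorial optimization. arXiv:1108.2464.

[13] G. Kindler, A. Naor and G. Schechtman. The UGC hardness threshold of the $\ell_p$ Grothendieck problem. SODA 2008; *Math. Oper. Res.* 35, 2010.

[14] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM* 57, 2010.

[15] A. Naor and G. Schechtman. An approximation scheme for quadratic form maximization on convex bodies. Manuscript, 2009; see [12].

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[17] U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.* 70, 1981.
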